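\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On the Existence of Asymptotically Efficient Tests for Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper shows that an asymptotically uniformly most powerful test exists in smooth conditional moment inequality models whose inequalities bind on a thin set of covariate values, as is typical under set identification. The test is a $t$-test with one estimated instrument and a normal critical value. It controls size without smoothness assumptions, and it attains the power envelope of all tests that do so. With $d$ covariates, smoothness $\beta$ and margin exponent $\kappa$, the envelope is uniformly attainable if and only if $\beta\kappa>d$. For linear models, the envelope for inference on a single coefficient is also attained. The variance weighted Kolmogorov-Smirnov test has power tending to zero at alternatives where the efficient test has power tending to one.
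\end{abstract}

\section{Introduction}

This paper determines the greatest asymptotic power that a test of conditional moment inequalities can have, and gives one test that has this power against every alternative in a broad class of set identified models. The comparison is with all tests that control size without smoothness assumptions, and it concerns the whole power function, not only a rate. There may be any fixed number of inequalities and continuous covariates. The class includes models in which the conditional means have more than two derivatives and touch zero at nondegenerate minima, and analytic models in which no inequality binds identically. We also find the exact boundary, in terms of smoothness and the size of the nearly binding set, at which the bound ceases to be attainable.

The starting point is the variance weighted Kolmogorov-Smirnov (KS) test of \citet{a12}, which is motivated there by having the best minimax rate among the tests then available. Such tests are developed further by \citet{a14a}, \citet{ac16} and \citet{c18}, and \citet{a18} shows that they improve on Cram\'er-von Mises tests. They need no smoothness of the conditional mean for size control. When a conditional mean is tangent to zero with positive curvature, they detect alternatives at distance $(\log n/n)^{2/(4+d)}$ from the identified set. \citet{a15} removes the logarithm, but relies on smoothness conditions for size control. These papers compare procedures by their rates, and leave open how much power is possible in a given model. The test below is as robust as the weighted KS tests, has the rate $n^{-2/(4+d)}$, and has a limiting power function that cannot be improved at any point. This may be unexpected, since with finitely many inequalities there is no uniformly most powerful test once two of them can bind together; see \citet{a14b} and, for related impossibility results, \citet{hp12}.

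Several ingredients are borrowed. The instrument is the analogue for inequalities of the optimal instrument of \citet{ch87}. Choosing a test with one part of a sample and performing it with the rest goes back at least to \citet{cox75}. For a single treatment effect, \citet{ssw21} derive the oracle weights that maximize the power of such a held out test. \citet{jls23} and \citet{ot26} use held out data in partially identified models to obtain validity for estimated dual variables or instruments. \citet{ak18} use least favorable null distributions to bound the power at smooth functions of tests that are valid over a larger class. The margin condition is adapted from \citet{mt99}, and its use with a plug-in estimator follows \citet{at07}. What is new is that, in conditional moment inequality models, the optimal instrument can be estimated with vanishing relative error even at alternatives contiguous to the null, so that a feasible test reaches the envelope.

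Further tests of conditional moment inequalities are given by \citet{as13}, \citet{clr13} and \citet{lsw13}. For finitely many moments, subvector inference is treated by \citet{bcs17}, \citet{kms19}, \citet{arp23} and \citet{cs23}, and efficient estimation of a convex identified set by \citet{ks14}.

\section{Setup}

The observations $(X_i,W_i)$, $i=1,\ldots,n$, are iid with $X_i\in[0,1]^d$. For a known function $m$ and a parameter value $\theta\in\Theta$, put $Y_i=m(W_i,\theta)\in\mathbb R^p$. The null hypothesis is
\begin{align}\label{null}
E(Y_i|X_i)\ge 0\quad a.s.,
\end{align}
and the identified set $\Theta_0$ consists of the $\theta$ for which it holds. Write $\mu(x)=E(Y|X=x)$, $\underline\mu(x)=\min_j\mu_j(x)$ and $\Sigma(x)=var(Y|X=x)$, with a subscript $\theta$ when needed. The Euclidean norm is $|\cdot|$, and $u_-=\max(-u,0)$ coordinatewise. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

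For $K\ge1$, let $\mathcal P(K)$ be the set of laws of $(X,Y)$ under which, almost surely, $|Y|\le K$ and the eigenvalues of $\Sigma(X)$ are at least $1/K$. Let $\mathcal P_0(K)$ be the subset satisfying (\ref{null}). A sequence of tests $\psi_n$ is \emph{valid} if
\begin{align*}
\limsup_n\sup_{P\in\mathcal P_0(K)}E_P\psi_n\le\alpha\quad\text{for every }K.
\end{align*}

For $u\in\mathbb R^p$ and a positive definite matrix $\Omega$, define
\begin{align*}
q(u,\Omega)=\min_{v\ge0}\,(v-u)'\Omega^{-1}(v-u),\qquad \lambda(u,\Omega)=\Omega^{-1}(v^*-u),
\end{align*}
where $v^*$ is the minimizer. The vector $\lambda(u,\Omega)$ is nonnegative, and equals $u_-/\Omega$ when $p=1$. The power envelope will be
\begin{align*}
\Pi_n(P)=\Phi(\sqrt n\,D-z),\qquad\text{where}\quad D^2=D(P)^2=E\,q(\mu(X),\Sigma(X)).
\end{align*}

To define the test, let $L=\lceil\log n\rceil$, $N=\lfloor n/\log n\rfloor$ and $I=\{N+1,\ldots,n\}$. Let $\mathcal F$ be generated by the first $N$ observations and $X_1,\ldots,X_n$. An \emph{instrument} is an $\mathcal F$-measurable array $g=(g_i)_{i\in I}$ of nonnegative vectors in $\mathbb R^p$. Put $\|g\|^2=\sum_{i\in I}|g_i|^2$ and, with $0/0=0$,
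\begin{align*}
t(g)=\frac{-\sum_{i\in I}g_i'Y_i}{\{\sum_{i\in I}(g_i'Y_i)^2\}^{1/2}},\qquad
\phi(g)=1\Big\{t(g)>z,\ \max_i|g_i|\le L^{-1/4}\|g\|\Big\}.
\end{align*}
We call the second requirement the \emph{leverage condition}.

Let $\hat\mu$ and $\hat\Sigma$ be nonparametric estimates from the first $N$ observations. The appendix gives a choice that requires no knowledge of smoothness, and any other with the same uniform rates, up to logarithms, would do. The proposed test is $\phi_n^*=\phi(\hat g)$, where
\begin{align}\label{instrument}
\hat g_i=\lambda(\hat\mu(X_i),\hat\Sigma(X_i))+e_i .
\end{align}
Here $e_{ij}=1/L$ for the $L$ pairs $(i,j)$, $i\in I$, with the smallest values of $\hat\mu_j(X_i)$, ties being broken by index, and $e_{ij}=0$ otherwise. This small term keeps the instrument from vanishing at the boundary of the null.

\section{Asymptotic Efficiency}

Let $\mathcal H(\beta,K)$ be the set of functions on $[0,1]^d$ whose derivatives of order $0,\ldots,\lceil\beta\rceil-1$ are bounded by $K$, those of the highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$. The main result is as follows.

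\begin{theorem}\label{main}
For $\beta,\kappa>0$, let $\mathcal A=\mathcal A(\beta,\kappa,K)$ be the set of $P\in\mathcal P(K)$ such that $\min_x\underline\mu(x)\le0$ and
\begin{itemize}
\item[(i)] $X$ has a density with values in $[1/K,K]$.
\item[(ii)] Each $\mu_j$ is in $\mathcal H(\beta,K)$, and each entry of $E(YY'|X=\cdot)$ is in $\mathcal H(1/K,K)$.
\item[(iii)] $P(\underline\mu(X)\le t)\le K\big(t^\kappa+D^{2\kappa/(2+\kappa)}\big)$ for all $t>0$.
\end{itemize}
The sequence $\phi_n^*$ is valid. Every valid sequence $\psi_n$ satisfies
\begin{align}\label{bound}
\limsup_n\sup_{P\in\mathcal A}\{E_P\psi_n-\Pi_n(P)\}\le0 .
\end{align}
If $\beta\kappa>d$, then
\begin{align}\label{attain}
\lim_n\sup_{P\in\mathcal A}|E_P\phi_n^*-\Pi_n(P)|=0 .
\end{align}
\end{theorem}

Thus $\phi_n^*$, which does not depend on $(\beta,\kappa,K)$, is asymptotically uniformly most powerful on every class with $\beta\kappa>d$. The proof of (\ref{bound}) also applies to tests that use all of $W_i$.

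Condition (iii) says that the inequalities are nearly binding only on a small set. Under the null, $D=0$ and it is the usual margin condition. The term in $D$ makes room for the set on which an alternative violates the inequalities. The next result verifies (iii) for all $\theta$ at once. Call $(\theta,j,x)$ a \emph{contact} if $\theta\in\Theta_0$ and $\mu_{\theta,j}(x)=0$.

\begin{proposition}\label{primitive}
Fix the law of $(X,W)$ and let $\Theta$ be compact. Suppose that (i) holds and that the law of $(X,m(W,\theta))$ is in $\mathcal P(K)$ for every $\theta\in\Theta$.
\begin{itemize}
\item[(a)] Suppose that $\mu_\theta(x)$ and its first two derivatives in $x$ are continuous in $(\theta,x)$. Suppose that, at each contact, $\partial\mu_{\theta,j}/\partial x_l\ne0$ for every $l$ with $x_l\in\{0,1\}$, and the Hessian in the remaining coordinates is nonsingular. Then (iii) holds with $\kappa=d/2$.
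\item[(b)] Suppose that $\mu_\theta(x)$ and all its derivatives in $x$ are continuous in $(\theta,x)$, and that at each contact some derivative of $\mu_{\theta,j}$ is nonzero. Then (iii) holds for some $\kappa>0$.
\end{itemize}
In both cases, the constants in (iii) can be chosen independently of $\theta\in\Theta$.
\end{proposition}

In case (a), the requirement $\beta\kappa>d$ is $\beta>2$, whatever the dimension. In case (b) it is always met, since $\beta$ can be taken arbitrarily large. For conditional means analytic in $x$, the condition on contacts in (b) says only that no inequality binds identically. In these cases, provided (ii) holds uniformly in $\theta$, the confidence region $\mathcal C_n$ obtained by inverting $\phi_n^*$ satisfies
\begin{align*}
\sup_{\theta\in\Theta\setminus\Theta_0}\big|P(\theta\in\mathcal C_n)-\Phi(z-\sqrt n\,D_\theta)\big|\to0 .
\end{align*}
No valid region covers any sequence of false values with smaller limiting probability. At each $\theta\in\Theta_0$ with a contact, coverage tends to exactly $1-\alpha$.

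For an example, take the intersection bound model $Y=W-\theta$ with $p=1$. Suppose that $X$ has a continuous density $f$, that $\beta>2$, and that $E(W|X=x)$ attains its minimum $\theta_0$ only at interior points $x_k$ with positive definite Hessians $H_k$. A Taylor expansion gives $D_\theta^2\sim\mathcal I\,(\theta-\theta_0)^{2+d/2}$ as $\theta\downarrow\theta_0$, where
\begin{align*}
\mathcal I=\sum_k\frac{f(x_k)}{\Sigma(x_k)}\int\Big(1-\frac{u'H_ku}{2}\Big)_+^2du
=\frac{2(2\pi)^{d/2}}{\Gamma(3+d/2)}\sum_k\frac{f(x_k)}{\Sigma(x_k)\sqrt{\det H_k}} .
\end{align*}
The best possible limiting power at $\theta_0+sn^{-2/(4+d)}$ is therefore $\Phi(\mathcal I^{1/2}s^{1+d/4}-z)$, and $\phi_n^*$ has this power for every $s\ge0$.

The example shows why the theorem holds. The violation has depth $n^{-2/(4+d)}$, while an estimate that exploits more than two derivatives has an error of smaller order. Such an estimate cannot serve as evidence against the null, because its accuracy rests on smoothness. It can, however, be used to choose the instrument. Tests that assume $\beta>2$ under the null may exceed the bound, and they are then not valid in the sense used here. Assuming only two bounded derivatives, with an unknown bound, does not raise the envelope in this example, as the appendix shows.

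The condition $\beta\kappa>d$ cannot be weakened. At equality the rate of the envelope is attainable but the envelope is not. Below it, even the rate is lost.

\begin{theorem}\label{sharp}
Consider tests based on $(X_i,Y_i)_{i\le n}$.
\begin{itemize}
\item[(a)] Let $\beta\kappa=d$. There is a valid sequence of tests, depending on $\beta$, whose power tends to one along every sequence $P_n\in\mathcal A(\beta,\kappa,K)$ with $nD(P_n)^2\to\infty$. However, for every $\eta>0$ there is a $K$ such that every valid $\psi_n$ satisfies
\begin{align*}
\liminf_n\sup_{P\in\mathcal A(\beta,\kappa,K)}\{\Pi_n(P)-E_P\psi_n\}\ge1-\alpha-\eta .
\end{align*}
\item[(b)] Let $\beta\kappa<d$. There are $K$ and $c>0$ such that, for every valid $\psi_n$, some sequence $P_n\in\mathcal A(\beta,\kappa,K)$ has $nD(P_n)^2\ge c\log n$ for large $n$ and $\limsup_nE_{P_n}\psi_n\le\alpha$.
\end{itemize}
\end{theorem}

With $\beta=2$ and $\kappa=d/2$, part (a) removes the logarithm at twice differentiable tangencies without giving up robustness. Part (b) reconciles Theorem \ref{main} with the minimax results for weighted KS tests: the logarithm is forced by conditional means that are flat enough to hide a violation in many places. The KS test pays this price even when the mean is not flat. To state this, let $d=p=1$ and recall the statistic of \citet{a12},
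\begin{align*}
T_n=\sup_{\{s,t:\ \hat\sigma(s,t)\ge\underline\sigma_n\}}\frac{\{n^{-1}\sum_{i=1}^nY_i1(s<X_i<s+t)\}_-}{\hat\sigma(s,t)},
\end{align*}
where $\hat\sigma^2(s,t)$ is the sample variance of $Y_i1(s<X_i<s+t)$. The extreme value critical value for $\sqrt nT_n$ is $(2\log\underline\sigma_n^{-2})^{1/2}(1+o_P(1))$.

\begin{proposition}\label{ks}
Let $d=p=1$ and $\underline\sigma_n^2=n^{-\zeta}$ with $0<\zeta<1$. If $P_n\in\mathcal A(\beta,\kappa,K)$ and $nD(P_n)^2=o(\log n)$, then the test that compares $\sqrt nT_n$ with such a critical value rejects with probability tending to zero.
\end{proposition}

In the example with $d=1$, take $\theta_n=\theta_0+s_nn^{-2/5}$ with $s_n\to\infty$ and $s_n=o((\log n)^{2/5})$. The power of $\phi_n^*$ tends to one, and that of the weighted KS test tends to zero.

\section{Subvector Inference}

Interest often centers on one coefficient $a'\theta$. Suppose that $m(W,\theta)=m_0(W)+m_1(W)\theta$ and that $\Theta$ is compact and convex, as in the interval regression model of \citet{mt02}. For a nonempty closed convex set $\Theta_1\subset\Theta$, consider the hypothesis $\Theta_1\cap\Theta_0\ne\emptyset$. Validity now means asymptotic level $\alpha$, for every $K$, uniformly over laws of $(X,W)$ under which $(X,m(W,\theta))$ has a law in $\mathcal P_0(K)$ for some $\theta\in\Theta_1$.

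Use the first $N$ observations to estimate the conditional means of the entries of $(m_0,m_1)$ and of their pairwise products. This gives $\hat\mu_\theta$, which is affine in $\theta$, and $\hat\Sigma_\theta$. Put $R_\theta^2=\sum_{i\in I}|\hat\mu_\theta(X_i)_-|^2$ and solve the two convex problems
\begin{align*}
\tilde\theta\in\arg\min_{\theta\in\Theta_1}R_\theta^2,\qquad
\hat\theta\in\arg\min_{\theta\in\Theta_1}\sum_{i\in I}q(\hat\mu_\theta(X_i),\hat\Sigma_{\tilde\theta}(X_i)),
\end{align*}
taking the minimizers of least norm. Define
\begin{align*}
g_i^\theta=\begin{cases}\lambda(\hat\mu_{\hat\theta}(X_i),\hat\Sigma_{\tilde\theta}(X_i))&\text{if }R_\theta\le L,\\ \hat\mu_\theta(X_i)_-&\text{if }R_\theta>L.\end{cases}
\end{align*}
The test rejects if, for every $\theta\in\Theta_1$, $\phi(g^\theta)=1$ when $Y_i=m(W_i,\theta)$. This is a projection test. It is not conservative, because all plausible values of $\theta$ share one instrument.

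\begin{theorem}\label{sub}
This test is valid for any sequence of sets $\Theta_1$. Fix a law of $(X,W)$ such that
\begin{itemize}
\item[(a)] Condition (i) holds, and the law of $(X,m(W,\theta))$ is in $\mathcal P(K)$ for all $\theta\in\Theta$.
\item[(b)] The entries of $(m_0,m_1)$ are bounded by $K$, their conditional means are in $\mathcal H(\beta,K)$, and the conditional means of their pairwise products are in $\mathcal H(1/K,K)$.
\item[(c)] $a'\theta$ has a unique maximizer $\theta_0$ on $\Theta_0$, and (iii) holds for all $\theta$ near $\theta_0$, with $\beta\kappa>d$.
\end{itemize}
Let $\Theta_1=\{\theta\in\Theta:a'\theta=s_n\}$ be nonempty, with $s_n>a'\theta_0$, and suppose that $\sqrt n\min_{\theta\in\Theta_1}D_\theta\to\nu\in(0,\infty]$. Then the power of the test tends to $\Phi(\nu-z)$, and no valid sequence of tests has a larger upper limit of power.
\end{theorem}

Replacing $a$ by $-a$ gives the same conclusion at the lower endpoint. Inverting the test therefore gives a confidence set for $a'\theta$ that is efficient at both ends.

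\section{Conclusion}

In smooth models whose inequalities bind on a thin set, one test is asymptotically at least as powerful as every valid competitor at every alternative. The threshold $\beta\kappa>d$ is exact, and in linear models the conclusion extends to individual coefficients. The results are first order, and the approach to the envelope may be slow. They assume bounded moment functions with a nonsingular conditional variance, and the efficiency claims exclude inequalities that bind with positive probability. Efficient subvector inference in nonlinear models remains open.

\section*{Appendix A: Proof of Theorem \ref{main}}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or on the member of the class under study. We write $A\asymp B$ for $cB\le A\le CB$, and wpa1 for ``with probability approaching one.'' Unmarked sums are over $i\in I$, and $\mu_i=\mu(X_i)$, $\Sigma_i=\Sigma(X_i)$, and so on. Uniform statements are proved along an arbitrary sequence $P_n$. Passing to a subsequence, we may assume that $\nu_n\equiv\sqrt nD\to\nu\in[0,\infty]$.

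We first record three facts. The optimality conditions for the program defining $q$ give, for $\lambda=\lambda(u,\Omega)$,
\begin{align}\label{kkt}
\lambda\ge0,\qquad u+\Omega\lambda\ge0,\qquad q(u,\Omega)=\lambda'\Omega\lambda=-\lambda'u .
\end{align}
Since $\sqrt q$ is the distance from $u$ to a convex cone in the norm defined by $\Omega^{-1}$, the function $q$ is convex in $u$ with gradient $-2\lambda$. If the eigenvalues of $\Omega$ lie in $[c,C]$, then $\sqrt q$ is Lipschitz in $u$ and $|\lambda|\asymp\sqrt q\asymp|u_-|$. Moreover, an $o(1)$ change in $\Omega$ then changes $q$ by a factor $1+o(1)$.

Next, let $\beta_1=\min(\beta,1)$. If $\mu_j(x)=-s<0$, then (i) and (ii) give $\mu_j\le-s/2$ on a set of probability at least $cs^{d/\beta_1}$. With $\omega=2\beta_1/(2\beta_1+d)$, it follows that
\begin{align}\label{sup}
\sup_x|\mu(x)_-|\le CD^\omega,\qquad LD^\omega=o(1+\sqrt nD).
\end{align}
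The second statement is uniform in $D\le C$, as one sees by treating $D\le n^{-1/4}$ and $D>n^{-1/4}$ separately.

Finally, let $r=n^{-1/(2+\kappa)}$. Condition (iii) gives
\begin{align}\label{margin}
nr^2P(\underline\mu(X)\le r)\le K\{1+(nD^2)^{\kappa/(2+\kappa)}\}\le2K(1+nD^2).
\end{align}

The first lemma proves validity, for any instrument and any choice of $N$.

\begin{lemma}\label{clt}
Let $P\in\mathcal P(K)$ and let $g$ be an instrument. Put
\begin{align*}
V^2=\sum g_i'\Sigma_ig_i,\qquad Z=-\sum g_i'(Y_i-\mu_i)/V,\qquad S^2=\sum(g_i'Y_i)^2 .
\end{align*}
On the event that $g\ne0$ and the leverage condition holds,
\begin{align*}
\sup_s|P(Z\le s|\mathcal F)-\Phi(s)|&\le CL^{-1/4},\\
E\Big[\Big\{S^2-V^2-\sum(g_i'\mu_i)^2\Big\}^2\Big|\mathcal F\Big]&\le CL^{-1/2}V^4 .
\end{align*}
Consequently $\phi(g)$ is valid.
\end{lemma}

\begin{proof}
Given $\mathcal F$, the variables $g_i'Y_i$ are independent and bounded by $K|g_i|$, and $V\asymp\|g\|$. The Berry-Esseen theorem bounds the first quantity by $C\max_i|g_i|/V$. The second is the conditional variance of $S^2$, which is at most $K^4\sum|g_i|^4\le K^4L^{-1/2}\|g\|^4$.

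Under the null, $g_i'\mu_i\ge0$. For any $\eta\in(0,1)$, rejection therefore implies $Z>z\sqrt{1-\eta}$ or $S^2<(1-\eta)V^2$. By Chebyshev's inequality, the rejection probability is at most $\Phi(-z\sqrt{1-\eta})+CL^{-1/4}+CL^{-1/2}\eta^{-2}$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

We now construct the preliminary estimates by the method of \citet{l91}. The construction is standard, and is included for completeness. Let $U$ be a response with $|U|\le K^2$ and regression function $f\in\mathcal H(\beta,K)$. For $k\ge0$, divide $[0,1]^d$ into cells of side $2^{-k}$ and put $N_k=N2^{-kd}$. On each cell, let $\hat f_k$ be the least squares fit to the first $N$ observations of a polynomial of degree less than $\ell$ in each coordinate, or zero if the fit is not unique. Put $\tau_k=L^{2d+1}N_k^{-1/2}$, and consider only levels $k$ with $\tau_k\le1$. The estimate $\hat f$ takes $\ell=L$ and the smallest level $k$ such that $\sup|\hat f_k-\hat f_{k'}|\le2\tau_{k'}$ for all levels $k'\ge k$. It is zero if there are no levels.

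\begin{lemma}\label{pilot}
Assume (i), $\beta\le\ell\le L$ and $\lfloor n/\log n\rfloor\le N\le n$. There is an event $G$, holding wpa1, such that for every level $k$, every cell $B$ of that level and every $s\ge0$,
\begin{align}\label{cell}
P\Big(G\cap\Big\{\sup_B|\hat f_k-f|>C\ell^{3d/2}(2^{-k\beta}+sN_k^{-1/2})\Big\}\Big)\le2\ell^de^{-s^2}.
\end{align}
Moreover, $\sup|\hat f-f|\le CL^{2d+2}n^{-\beta/(2\beta+d)}$ wpa1.
\end{lemma}

\begin{proof}
Let $b(x)$ be the vector of the $\ell^d$ tensor Legendre polynomials, orthonormal for the uniform distribution on $B$. Then $|b(x)|\le\ell^d$ on $B$. The matrix $A=\sum_{i\le N,X_i\in B}b(X_i)b(X_i)'$ has an expectation with eigenvalues at least $N_k/K$.

We use the matrix Chernoff bound \citep[Theorem 1.1]{t12}. It implies that a sum of independent positive semidefinite $M\times M$ matrices of norm at most $R$, whose expectation has eigenvalues at least $v$, has an eigenvalue below $v/2$ with probability at most $Me^{-v/(8R)}$. Here $R=\ell^{2d}$, $N_k\ge L^{4d+2}$, and there are at most $2n$ cells in all. Together with the scalar Chernoff bound, this shows that wpa1 every cell contains at most $2KN_k$ points and has all eigenvalues of $A$ at least $N_k/(2K)$. Let $G$ be this event.

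On $B$, $f$ is within $C2^{-k\beta}$ of a Taylor polynomial, which the fit reproduces. On $G$, the coefficient vector of the fit to the remainder has norm at most $(2K/N_k)^{1/2}(2KN_k)^{1/2}C2^{-k\beta}$. Given the covariates, each of the $\ell^d$ coefficients of the fit to the noise is a weighted sum of independent bounded centered variables, with squared weights summing to at most $2K/N_k$. Hoeffding's inequality and $|b|\le\ell^d$ give (\ref{cell}).

Let $k^*$ be the least $k$ with $2^{-k\beta}\le N_k^{-1/2}$. It is a level for large $n$. Taking $\ell=s=L$ and a union bound, we have wpa1 that $\sup|\hat f_k-f|\le\tau_k$ for all levels $k\ge k^*$. The selected level is then at most $k^*$, and $\sup|\hat f-f|\le3\tau_{k^*}\le CL^{2d+1}N^{-\beta/(2\beta+d)}$.
\end{proof}

Apply this estimator to each $Y_j$ to obtain $\hat\mu$. Apply it to each $Y_jY_{j'}$ and subtract $\hat\mu\hat\mu'$ to obtain $\hat\Sigma$, using the identity matrix wherever the result is not positive definite. The inequality $\beta\kappa>d$ is equivalent to $\beta/(2\beta+d)>1/(2+\kappa)$. When it holds, there is thus an $\epsilon>0$ such that, wpa1,
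\begin{align}\label{rates}
\sup_x|\hat\mu(x)-\mu(x)|\le\delta\equiv n^{-\epsilon}r,\qquad \sup_x|\hat\Sigma(x)-\Sigma(x)|\le n^{-\epsilon}.
\end{align}

\begin{proof}[Proof of (\ref{bound})]
We may assume $\nu<\infty$. Let $\lambda(x)=\lambda(\mu(x),\Sigma(x))$ and $U=\lambda(X)'(Y-\mu(X))$. Then $E(U|X)=0$ and $EU^2=D^2$, and $|U|\le CD^\omega\to0$ by (\ref{sup}). Define a law for the whole observation by $d\tilde P_n=(1+U)\,dP_n$. Under $\tilde P_n$, the conditional mean of $Y$ is $\mu+\Sigma\lambda$, which is nonnegative by (\ref{kkt}). Since $1+U\ge1/2$ for large $n$, the conditional variance is at least $\Sigma/2$. Hence $\tilde P_n\in\mathcal P_0(2K)$.

Under $P_n$, a Taylor expansion and the Lindeberg theorem show that the log likelihood ratio satisfies
\begin{align*}
\Lambda_n=\sum_{i=1}^n\log(1+U_i)=\sum_{i=1}^nU_i-\frac{\nu^2}{2}+o_P(1)\ \stackrel{d}{\to}\ N(-\nu^2/2,\nu^2).
\end{align*}
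For every $k>0$,
\begin{align*}
E_{P_n}\psi_n\le kE_{\tilde P_n}\psi_n+E_{P_n}(1-ke^{\Lambda_n})_+ .
\end{align*}
Take $k=\exp(\nu z-\nu^2/2)$. The last term tends to $\Phi(\nu-z)-k\alpha$, while the first term on the right is at most $k\alpha+o(1)$.
\end{proof}

In the intersection bound example, the least favorable null can be taken twice differentiable. There $r=n^{-2/(4+d)}$ and $\theta-\theta_0=O(r)$. Let $\chi\ge0$ be smooth with $\chi(u)=u_+$ for $|u|\ge1$, and put $\tilde\mu=\eta r\chi(\mu/(\eta r))$ for $\eta\in(0,1)$. The set $\{|\mu|\le\eta r\}$ has probability at most $Cr^{d/2}$, and $|\nabla\mu|^2\le Cr$ on it. So the second derivatives of $\tilde\mu$ are bounded by $C/\eta$, and $\tilde\mu$ is within $C\eta n^{-1/2}$ of $\mu_+$ in $L_2$. The preceding proof with $\lambda=(\tilde\mu-\mu)/\Sigma$ bounds the limiting power by $\Phi(\nu+C\eta-z)$, and $\eta$ is arbitrary.

\begin{proof}[Proof of (\ref{attain})]
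By Lemma \ref{clt} and (\ref{bound}), it suffices to show that the lower limit of the power is at least $\Phi(\nu-z)$. We work on the event (\ref{rates}). Write $\hat\lambda_i=\lambda(\hat\mu_i,\hat\Sigma_i)$, $Q=\sum q(\mu_i,\Sigma_i)$ and $\hat Q=\sum q(\hat\mu_i,\hat\Sigma_i)$.

First, we compare $\hat Q$ with $\nu_n^2$. Let $J=\{i\in I:\underline\mu(X_i)\le r\}$. For $i\notin J$, both $\mu_i$ and $\hat\mu_i$ are nonnegative, so the $i$th terms of $Q$ and $\hat Q$ vanish, as does $\hat\lambda_i$. By (\ref{margin}) and Markov's inequality,
\begin{align}\label{key}
\delta|J|^{1/2}=o_P(1+\nu_n).
\end{align}
The sum $Q$ has mean $|I|D^2$ and, by (\ref{sup}), variance at most $CD^{2\omega}\nu_n^2$. Hence $Q^{1/2}=\nu_n+o_P(1+\nu_n)$. Replacing $\mu$ by $\hat\mu$ changes $Q^{1/2}$ by at most $C\delta|J|^{1/2}$. Replacing $\Sigma$ by $\hat\Sigma$ then changes it by a factor $1+o(1)$. Thus
\begin{align}\label{qhat}
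\hat Q^{1/2}=\nu_n+o_P(1+\nu_n).
\end{align}

Second, we check the leverage condition. We have $\|\hat\lambda\|\asymp\hat Q^{1/2}$ and $\|e\|=L^{-1/2}$. Both arrays are nonnegative, so $\|\hat g\|\ge\max(\|\hat\lambda\|,L^{-1/2})\ge cL^{-1/2}(1+\nu_n)$ wpa1. By (\ref{sup}),
\begin{align*}
\max_i|\hat g_i|\le C(D^\omega+\delta+1/L)\le C(1+\nu_n)/L .
\end{align*}
The condition therefore holds wpa1.

Third, we bound the drift. Since $\underline\mu\le0$ somewhere, $\underline\mu\le Cn^{-\beta_1/(2d)}$ on a set of probability at least $cn^{-1/2}$. Wpa1 this set contains at least $L$ of the $X_i$ with $i\in I$. Then every pair with $e_{ij}>0$ has $\mu_j(X_i)\le Cn^{-\beta_1/(2d)}+2\delta\le n^{-c}$. The $e_{ij}$ sum to one, so (\ref{kkt}) and the Cauchy-Schwarz inequality give
\begin{align*}
-\sum\hat g_i'\mu_i\ge\hat Q-\delta|J|^{1/2}\|\hat\lambda\|-n^{-c}.
\end{align*}
Define $V$, $Z$ and $S$ as in Lemma \ref{clt} with $g=\hat g$. By (\ref{kkt}) and the triangle inequality,
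\begin{align*}
c\max(\|\hat\lambda\|,L^{-1/2})\le V\le(1+o(1))\hat Q^{1/2}+CL^{-1/2}.
\end{align*}
Using $x^2/(x+y)\ge x-y$ together with (\ref{key}) and (\ref{qhat}), we obtain $-\sum\hat g_i'\mu_i/V\ge\nu_n-o_P(1+\nu_n)$. The numerator of $t(\hat g)$ is thus at least
\begin{align*}
V\{Z+\nu_n-o_P(1+\nu_n)\},
\end{align*}
and $Z$ is asymptotically standard normal by Lemma \ref{clt}.

If $\nu=\infty$, then $t(\hat g)\to\infty$ in probability, because $S\le K\|\hat g\|\le CV$. If $\nu<\infty$, then $\max_i|\hat\lambda_i|\le C(D^\omega+\delta)\to0$, and (\ref{kkt}) gives
\begin{align*}
|\hat\lambda_i'\mu_i|\le\hat\lambda_i'\hat\Sigma_i\hat\lambda_i+\delta|\hat\lambda_i|=o(1)|\hat\lambda_i|
\end{align*}
uniformly in $i$. Also $|e_i'\mu_i|=o(1)|e_i|$, since $-CD^\omega\le\mu_j(X_i)\le n^{-c}$ when $e_{ij}>0$. Hence $\sum(\hat g_i'\mu_i)^2=o(V^2)$, and Lemma \ref{clt} gives $S/V\to1$ in probability. So $t(\hat g)\ge Z+\nu-o_P(1)$, as required.
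\end{proof}

\section*{Appendix B: Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{primitive}]
By compactness, it suffices to find, for each $(\theta_1,j,x)$, a neighborhood $B$ of $x$ in $[0,1]^d$ such that
\begin{align}\label{local}
P(X\in B,\ \mu_{\theta,j}(X)\le t)\le C\big(t^\kappa+D_\theta^{2\kappa/(2+\kappa)}\big)
\end{align}
for all $\theta$ near $\theta_1$ and all $t>0$. The exponent may vary with the neighborhood, because (\ref{local}) implies the same bound for every smaller exponent. If $\theta_1\notin\Theta_0$, then $D_\theta$ is bounded away from zero near $\theta_1$. If $\mu_{\theta_1,j}(x)>0$, the left side vanishes for small $B$ and $t$. It remains to treat contacts. Write $f_\theta=\mu_{\theta,j}$ and take $B$ to be a small box.

In case (a), let $F=\{l:x_l\in\{0,1\}\}$. Since $x$ minimizes $f_{\theta_1}$, the inward derivatives in the coordinates in $F$ are positive. In the other coordinates, the gradient is zero and the Hessian is positive definite. By continuity, for $\theta$ near $\theta_1$ the minimizer $x^\theta$ of $f_\theta$ on $B$ is near $x$ and lies on the same face of the cube, and
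\begin{align*}
f_\theta(y)-f_\theta(x^\theta)\asymp\sum_{l\in F}|y_l-x_l^\theta|+\sum_{l\notin F}(y_l-x_l^\theta)^2,\qquad y\in B.
\end{align*}
Let $\kappa=(d+|F|)/2\ge d/2$. The subset of $B$ where this difference is at most $s$ has probability at most $Cs^\kappa$, and at least $cs^\kappa$ for small $s$. With $v=f_\theta(x^\theta)_-$, taking $s=v/2$ gives $D_\theta^2\ge cv^{2+\kappa}$. Taking $s=t+v$ then gives (\ref{local}).

In case (b), some directional derivative of $f_{\theta_1}$, of some order $k\ge1$, is nonzero at $x$. It stays bounded away from zero on $B$ for $\theta$ near $\theta_1$. The sublevel set estimate \citep[Section 2]{ccw99} states that, if $|u^{(k)}|\ge1$ on an interval, then $\{|u|\le t\}$ has length at most $C_kt^{1/k}$. Applying it along lines and using Fubini's theorem gives $P(X\in B,|f_\theta(X)|\le t)\le Ct^\kappa$ with $\kappa=1/k$. Also $P(f_\theta(X)<-t)\le CD_\theta^2/t^2$. Adding these bounds, with $t$ replaced by $\max(t,D_\theta^{2/(2+\kappa)})$, gives (\ref{local}).
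\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We begin with the lower bounds, which use a mixture over disjoint bumps as in \citet{ds01}. Put $\gamma=d/\kappa\ge\beta$, $h_0=n^{-1/(2\gamma+d)}$ and
\begin{align*}
f_0(x)=\frac1{2d}\sum_{l=1}^d(x_l-h_0)_+^\gamma .
\end{align*}
Then $0\le f_0\le1/2$, $f_0\in\mathcal H(\beta,C)$, and $f_0=0$ on $[0,h_0]^d$. For an integer $k$, divide this cube into $M=k^d$ cubes of side $h=h_0/k$, with lower corners $x^1,\ldots,x^M$. Put $v^2=(\log M)/2$, and take $k$ large enough that $v\ge1$. Fix a smooth $w\ge0$ with compact support in $(0,1)^d$ and $\int w^2=1$, and let
\begin{align*}
w_l(x)=v(nh^d)^{-1/2}w((x-x^l)/h),\qquad l=1,\ldots,M.
\end{align*}
Then $\int w_l^2=v^2/n$ and $w_l\in\mathcal H(\beta,Cvk^{\beta+d/2}h_0^{\gamma-\beta})$. If $\gamma=\beta$, hold $k$ fixed. If $\gamma>\beta$, take $k=\lceil n^c\rceil$ with $c$ small. In both cases the H\"older constant stays bounded and $\sup w_l\to0$.

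Set $w_0=0$. Under $P^l$, $l=0,\ldots,M$, let $X$ be uniform, and let the coordinates of $Y$ be conditionally independent signs. The first has conditional mean $f_0-w_l$ and the others have conditional mean $1/2$. Then $P^0\in\mathcal P_0(K)$ for a fixed large $K$. For $l\ge1$, we have $nD(P^l)^2\ge v^2\ge1$ and, for $t<1/2$,
\begin{align*}
P^l(\underline\mu(X)\le t)\le\{h_0+(2dt)^{1/\gamma}\}^d\le C(n^{-\kappa/(2+\kappa)}+t^\kappa).
\end{align*}
So (iii) holds, and $P^l\in\mathcal A(\beta,\kappa,K)$ for a fixed $K$ and all large $n$.

The likelihood ratio $dP^l/dP^0$ is $1-w_l(X)$ times the first coordinate of $Y$. Because the $w_l$ have disjoint supports, the $n$-sample likelihood ratios are uncorrelated under $P^0$. Each has mean one and second moment $(1+v^2/n)^n\le M^{1/2}$. Their average thus has variance at most $M^{-1/2}$, and the Cauchy-Schwarz inequality gives
\begin{align*}
\min_{1\le l\le M}E_{P^l}\psi_n\le E_{P^0}\psi_n+M^{-1/4}\le\alpha+M^{-1/4}+o(1).
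\end{align*}
When $\gamma>\beta$, this proves (b), since $v^2\ge c\log n$. When $\gamma=\beta$, we have $\Pi_n(P^l)\ge\Phi(v-z)$, and a large fixed $k$ gives the lower bound in (a).

For the test in (a), take $N=\lfloor n/2\rfloor$. Estimate each $\mu_j$ by $\hat f_{k^*}$ with $\ell=\lceil\beta\rceil$, where $k^*$ is as in the proof of Lemma \ref{pilot}, and use $g_i=(\hat\mu_i)_-$. The test $\phi(g)$ is valid by Lemma \ref{clt}.

Suppose that $\nu_n\to\infty$. Let $\Delta=|\hat\mu-\mu|$ and $\bar\Delta=\Delta\,1\{\Delta\ge\underline\mu\}$. Now $r=n^{-\beta/(2\beta+d)}$, so (\ref{cell}) gives $P(G\cap\{\Delta(x)\ge sr\})\le Ce^{-cs^2}$ for all $x$ and $s\ge0$. Splitting according to the integer $s$ with $(s-1)r\le\Delta<sr$ and using (iii),
\begin{align*}
E\Big[1_G\sum\bar\Delta_i^2\Big]\le Cnr^2\sum_{s=1}^\infty s^2e^{-c(s-1)^2}P(\underline\mu(X)\le sr)\le C\big(1+\nu_n^{2\kappa/(2+\kappa)}\big)=o(\nu_n^2).
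\end{align*}
If $\Delta_i<\underline\mu(X_i)$, then $g_i$ and $(\mu_i)_-$ both vanish. Therefore
\begin{align*}
|g_i-(\mu_i)_-|\le\bar\Delta_i,\qquad -g_i'\mu_i\ge|g_i|^2-|g_i|\bar\Delta_i .
\end{align*}
By Chebyshev's inequality, $\sum|(\mu_i)_-|^2\ge c\nu_n^2$ wpa1. It follows that, wpa1, $\|g\|\ge c\nu_n$ and $-\sum g_i'\mu_i\ge\|g\|^2/2$. By (\ref{cell}) and (\ref{sup}), $\max_i|g_i|\le C(D^\omega+rL)=o(\nu_n/L)$ wpa1, so the leverage condition holds. Since $S\le K\|g\|$ and $VZ=O_P(\|g\|)$, we conclude that $t(g)\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ks}]
Condition on the covariates and sort the whole sample by them, so that windows correspond to intervals $J$ of indices. Let $\xi_i=Y_i-\mu_i$ and $V_J^2=\sum_J\Sigma_i\asymp|J|$. The truncation forces $|J|\ge n^{1-\zeta}/K^2$.

By Hoeffding's inequality and a union bound, wpa1 the sums of $\xi_i$ and of $Y_i^2-E(Y_i^2|X_i)$ over every interval $J$ are at most $C(|J|L)^{1/2}$ in absolute value. Uniformly over the windows allowed by the truncation, it follows that
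\begin{align*}
n\hat\sigma^2\ge\sum_JY_i^2-\frac1{|J|}\Big(\sum_JY_i\Big)^2\ge V_J^2-C(|J|L)^{1/2}=(1-o(1))V_J^2 .
\end{align*}
Markov's inequality gives $\sum_{i=1}^n(\mu_i)_-^2=o_P(L)$, so $\sum_J(\mu_i)_-=o_P((|J|L)^{1/2})$ uniformly in $J$.

Let $B=\{i:\mu_i\le n^{-(1-\zeta)/4}\}$. By (iii), $|B|\le n^{1-2\eta}$ wpa1 for some $\eta\in(0,\zeta/2)$. If at most half of $J$ lies in $B$, then
\begin{align*}
\sum_JY_i\ge|J|n^{-(1-\zeta)/4}/2-C(|J|L)^{1/2}>0,
\end{align*}
and $J$ contributes nothing to $T_n$.

For any other $J$, with $2^k\le|J|<2^{k+1}$, round its endpoints outward to a grid of mesh $\lceil2^k/L^2\rceil$, truncating at $1$ and $n$, to obtain $J'$. This changes the sum of the $\xi_i$ by $o(V_J)$, and $V_J$ by a factor $1+o(1)$. Each $J'$ contains at least $2^{k-1}$ elements of $B$, and for given $k$ each index lies in at most $CL^4$ of the rounded intervals. There are thus at most $CL^4|B|2^{-k}$ of them for each $k$, and at most $CL^4n^{\zeta-2\eta}$ in all. By Bernstein's inequality, $-\sum_{J'}\xi_i/V_{J'}$ exceeds $\{2(\zeta-\eta)\log n\}^{1/2}$ with probability at most $n^{-\zeta+\eta+o(1)}$. A union bound gives
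\begin{align*}
\sqrt nT_n\le\{2(\zeta-\eta)\log n\}^{1/2}(1+o_P(1)),
\end{align*}
which is below the critical value wpa1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
If $\theta\in\Theta_1\cap\Theta_0$, rejection requires $\phi(g^\theta)=1$, so validity follows from Lemma \ref{clt}. The upper bound on power follows from the proof of (\ref{bound}), applied at a minimizer of $D_\theta$ over $\Theta_1$. It remains to bound the power from below. In this proof, $\nu_n=\sqrt n\min_{\Theta_1}D_\theta$.

Let $\Theta_+=\{\theta\in\Theta:a'\theta\ge a'\theta_0\}$. On this compact set, $D_\theta$ is continuous and vanishes only at $\theta_0$. So (iii) holds throughout $\Theta_+$ with a larger constant, and $D_\theta\to0$ implies $\theta\to\theta_0$. Since only finitely many regressions are estimated, wpa1 the bounds (\ref{rates}) hold for all $\theta$ and the coefficients of $\hat\mu_\theta$ are bounded. We work on this event.

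We first make (\ref{key}) and (\ref{qhat}) uniform in $\theta$. Take an $n^{-3}$-net of $\Theta_+$ of polynomial size. For polynomially many functions $f$ with $0\le f\le F_f$, Bernstein's inequality shows that wpa1
\begin{align*}
\Big|\Big\{\sum f(X_i)\Big\}^{1/2}-\{|I|Ef(X)\}^{1/2}\Big|\le C(F_fL)^{1/2}
\end{align*}
for all of them. Apply this to $1\{\underline\mu_\theta\le r\}$ for $\theta$ in the net, and put $J_\theta=\{i\in I:\underline\mu_\theta(X_i)\le r/2\}$. Since $\mu_\theta$ is Lipschitz in $\theta$, (\ref{margin}) gives
\begin{align}\label{keyu}
\delta|J_\theta|^{1/2}\le Cn^{-\epsilon}(1+\sqrt nD_\theta)\quad\text{for all }\theta\in\Theta_+ .
\end{align}
Apply it also to $q(\mu_\theta,\Sigma_{\theta_0})$, which is bounded by $CD_\theta^{2\omega}$, and whose mean we denote by $\bar D_\theta^2\asymp D_\theta^2$. Use the Lipschitz property of $\sqrt q$ to pass from the net to all $\theta$ and from $\mu_\theta$ to $\hat\mu_\theta$. By (\ref{sup}) and (\ref{keyu}),
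\begin{align}\label{qu}
\Big\{\sum q(\hat\mu_\theta(X_i),\Sigma_{\theta_0}(X_i))\Big\}^{1/2}=\sqrt n\bar D_\theta+o(1+\sqrt nD_\theta)
\end{align}
uniformly on $\Theta_+$, wpa1. In particular, $1+R_\theta\asymp1+\sqrt nD_\theta$.

Consider the $\theta\in\Theta_1$ with $R_\theta>L$. Here $\|g^\theta\|=R_\theta$ and $\max_i|g_i^\theta|\le C$, so the leverage condition holds. By (\ref{keyu}),
\begin{align*}
-\sum(g_i^\theta)'\mu_\theta(X_i)\ge R_\theta^2-\delta|J_\theta|^{1/2}R_\theta\ge R_\theta^2/2 .
\end{align*}
The noise term $\sum(\hat\mu_\theta(X_i)_-)'\{m(W_i,\theta)-\mu_\theta(X_i)\}$ and $R_\theta$ are both $Cn$-Lipschitz in $\theta$. Hoeffding's inequality on the net, given $\mathcal F$, therefore bounds the noise by $CL^{1/2}R_\theta$ for all such $\theta$, wpa1. The denominator of the statistic is at most $KR_\theta$. Hence $t(g^\theta)\ge cL>z$, and wpa1 all these $\theta$ are rejected.

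Now work on the $\mathcal F$-measurable event that some $\theta\in\Theta_1$ has $R_\theta\le L$. Then $R_{\tilde\theta}\le L$ and $R_{\hat\theta}\le CL$. Every $\theta\in\Theta_+$ with $R_\theta\le CL$ has $D_\theta\le CL/\sqrt n$, and so lies within a deterministic distance $\rho_n\to0$ of $\theta_0$. Thus $\hat\Sigma_{\tilde\theta}=\Sigma_{\theta_0}+o(1)$ uniformly in $x$, and $\bar D_{\hat\theta}=(1+o(1))D_{\hat\theta}$.

Let $g$ be the common instrument, and let $\hat Q$ be the value of the problem defining $\hat\theta$. By (\ref{qu}),
\begin{align}\label{qlow}
\hat Q^{1/2}\ge(1-o(1))\nu_n-o(1).
\end{align}
Since $\nu>0$, this gives $\|g\|\asymp\hat Q^{1/2}\ge c$. Also $\max_i|g_i|\le C\{(L/\sqrt n)^\omega+\delta\}$, so the leverage condition holds.

The gradient of $q$ is $-2\lambda$ and $\hat\mu_\theta$ is affine. The first order condition for $\hat\theta$ on the convex set $\Theta_1$ therefore reads
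\begin{align*}
-\sum g_i'\hat\mu_\theta(X_i)\ge-\sum g_i'\hat\mu_{\hat\theta}(X_i)=\hat Q\quad\text{for all }\theta\in\Theta_1 .
\end{align*}
As $g$ vanishes outside $J_{\hat\theta}$, (\ref{keyu}) gives $-\sum g_i'\mu_\theta(X_i)\ge\hat Q-o(\|g\|)$ uniformly on $\Theta_1$.

Define $V$, $Z$ and $S$ as in Lemma \ref{clt} with $Y_i=m(W_i,\theta_0)$. By (\ref{kkt}), $V=(1+o(1))\hat Q^{1/2}$ and $|g_i'\mu_{\theta_0}(X_i)|\le C|g_i|(|g_i|+\delta+\rho_n)$. So $S/V=1+o_P(1)$. Moving from $\theta_0$ to any $\theta$ within $\rho_n$ of it changes $S$ by at most $C\rho_n\|g\|$. It changes the noise in the numerator by
\begin{align*}
-\Big[\sum g_i'\{m_1(W_i)-E(m_1(W_i)|X_i)\}\Big](\theta-\theta_0)=O_P(\rho_n\|g\|),
\end{align*}
uniformly in $\theta$. Consequently, uniformly over $\theta\in\Theta_1$ with $R_\theta\le L$,
\begin{align*}
t(g^\theta)\ge Z+(1-o_P(1))\hat Q^{1/2}-o_P(1).
\end{align*}
The variable $Z$ does not depend on $\theta$, and it is asymptotically standard normal given $\mathcal F$. By (\ref{qlow}), the lower limit of the power is at least $\Phi(\nu-z)$.
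\end{proof}

\end{document}
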